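# The optimal cost of thin internal controls for the degenerate wave equation, away from the degeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Araújo, Demarque and Viana bounded the observability constant of $u_{tt}-(x^\alpha u_x)_x=0$ on the layer $(1-\varepsilon,1)$ by $C\varepsilon^{-3}$. We determine how much can be gained by relocating the control. Let $\alpha\in[0,2)$ and $T>4/(2-\alpha)$. Among unions of $N$ intervals of total length $\varepsilon$, contained in a fixed compact subinterval of $(0,1]$, the smallest constant has exact order $\varepsilon^{-\gamma}$, uniformly in $N$. Here $\gamma=1+\frac{2}{N+1}$ if $\alpha\in\{0,\frac43\}$, $\gamma=1+\frac{2}{N+2}$ if $\alpha=2-\frac{2}{4k+3}$ with $k=1,2,\dots$, and $\gamma=1$ for every other $\alpha$. In the last case, and only then, there are interior points from which the equation is exactly controllable in the energy space by $L^2$ controls. At those points the pointwise control is a strong limit of internal ones.

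## 1. Introduction

Let $T>0$, $\alpha\in[0,2)$ and $Q=(0,T)\times(0,1)$. We study the system

$$
\begin{cases}
u_{tt}-(x^\alpha u_x)_x=F, & (t,x)\in Q,\\
u(t,1)=0, & t\in(0,T),\\
u(t,0)=0\ \text{ if }\alpha<1,\qquad (x^\alpha u_x)(t,0)=0\ \text{ if }\alpha\ge1, & t\in(0,T),\\
u(0,\cdot)=u^0,\quad u_t(0,\cdot)=u^1.
\end{cases}\tag{1.1}
$$

The source is either an *internal control* $F=g\chi_\omega$, with $g\in L^2((0,T)\times\omega)$, or a *pointwise control* $F=h(t)\delta_{x_0}$, with $h\in L^2(0,T)$. The system is *null controllable* if every datum in the energy space $H^1_\alpha\times L^2(0,1)$, defined in Section 2, can be brought to rest at time $T$. By reversibility, this is the same as exact controllability.

The *adjoint system* is (1.1) with $F=0$ and data $(v^0,v^1)\in L^2(0,1)\times H^{-1}_\alpha$. We write $v$ for its solution. The *cost* $\mathcal C_T(\omega)\in(0,\infty]$ is the best constant in

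$$
\|v^0\|_{L^2}^2+\|v^1\|_{H^{-1}_\alpha}^2\le \mathcal C_T(\omega)\int_0^T\!\!\int_\omega |v|^2\,dx\,dt. \tag{1.2}
$$

By duality, it is the squared norm of the map sending $(u^0,u^1)$ to its internal null control of minimal norm.

Set $T_\alpha=4/(2-\alpha)$. Araújo, Demarque and Viana [3] proved that

$$
\mathcal C_T\big((1-\varepsilon,1)\big)\le C\varepsilon^{-3}\tag{1.3}
$$

for $\alpha\in(0,2)$ and $T$ larger than an explicit time $\widetilde T_\alpha\ge T_\alpha$. Following Fabre [6], they deduced that the internal controls converge weakly to a boundary control. They left open the case of a control domain $\omega\subset\subset(0,1)$ when $\alpha\ge1$.

We ask how far the exponent in (1.3) can be lowered when the same length $\varepsilon$ may be placed elsewhere. For $T>T_\alpha$, every set of measure $\varepsilon$ has a cost between $c\varepsilon^{-1}$ and $C\varepsilon^{-3}$, and the boundary layer has the worst possible order (Proposition 3.3). The best possible order depends on $\alpha$ in an arithmetic way. For a single interval, placed optimally in a fixed compact interval $K\subset(0,1]$, it is

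- $\varepsilon^{-2}$ if $\alpha=0$ or $\alpha=\frac43$;
- $\varepsilon^{-5/3}$ if $\alpha=\frac{12}{7},\frac{20}{11},\frac{28}{15},\dots$;
- $\varepsilon^{-1}$ for every other $\alpha\in[0,2)$.

Theorem 4.1 gives matching upper and lower bounds for $N$ intervals, with constants independent of $N$. At the exceptional values of $\alpha$, the number of intervals needed to reach the order $\varepsilon^{-1}$ is of order $\log(1/\varepsilon)$. At all other values one interval suffices, and letting it shrink yields an exact control acting at one point. If $T<T_\alpha$, no single interval in $K$ improves the exponent $3$. We do not optimize over intervals approaching $x=0$, and we do not treat $T=T_\alpha$.

Let us describe the closest earlier work. Boundary controllability of (1.1) was studied in [8, 18], and internal controllability for $\alpha<1$ in [19]. The reduction of (1.2) to a lower bound on eigenfunctions is classical [12, 15]. For a fixed interval and $\alpha\ge1$, such a bound is [5, Proposition 2.5]; with Ingham's method it already gives a qualitative answer to the open question of [3]. Bounds on measurable sets for regular Sturm–Liouville operators are in [13].

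For $\alpha=0$, Hébrard and Henrot [10] considered the optimal placement of $N$ intervals, and Fabre and Puel [7] studied intervals shrinking to an interior point. For a string with mixed boundary conditions, it is known that certain rational points observe all modes uniformly [1]. Recently, Ammari and Sini [2] obtained sharp costs for several point sources in the classical equation by simultaneous Diophantine approximation. Our exponent $1+2/(N+1)$, for fixed $N$, comes from the same mechanism.

To our knowledge, the classification in $\alpha$, the other two exponents and the uniformity in $N$ are new. They rest on two terms in the phase of the Bessel function. The constant term gives the exponent $1$, unless it is an integer. When it is a nonzero integer, the next term, of size $1/n$ for the $n$-th mode, is worth exactly one additional interval. In both cases we need points at which no eigenfunction vanishes. We find them using the irrationality of $\pi^2$ and the Hermite–Lindemann theorem.

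Section 2 collects the preliminaries, and Section 3 estimates the solutions of the adjoint system. The main results are stated in Section 4. Section 5 deals with short times and with intervals of fixed centre, and Section 6 with the passage to the limit. The optimal exponents are proved in Section 7. Appendix A contains the arithmetic lemmas on Bessel zeros.

## 2. Preliminaries

We use the following notation.

- $\mathsf d(y)$ is the distance from $y\in\mathbb R$ to $\mathbb Z$, and $\equiv$ is congruence modulo $1$.
- $X\asymp Y$ means $cY\le X\le CY$ with positive constants $c,C$. Such constants never depend on $\varepsilon$ or on the mode number $n$.
- Data and controls are real-valued.

We also set

$$
\kappa=\frac{2-\alpha}{2},\qquad \nu=\frac{|1-\alpha|}{2-\alpha},\qquad \beta=\frac\nu2-\frac14 .
$$

We call $\alpha$ **resonant** if $\beta\in\mathbb Z$. Thus $\beta=0$ for $\alpha\in\{0,\frac43\}$, and $\beta=k\ge1$ for $\alpha=2-\frac{2}{4k+3}$. There are no other resonant values.

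Covering an interval $J$ by unit intervals gives

$$
|\{y\in J:\ \mathsf d(y)\le\theta\}|\le2\theta(|J|+1),\qquad\theta>0.\tag{2.1}
$$

### 2.1. Functional spaces

The space $H^1_\alpha$ consists of the functions $u\in L^2(0,1)$, locally absolutely continuous in $(0,1]$, such that $x^{\alpha/2}u_x\in L^2(0,1)$, $u(1)=0$, and also $u(0)=0$ if $\alpha<1$. Its norm is $\|x^{\alpha/2}u_x\|_{L^2}$, and $H^{-1}_\alpha$ is its dual.

Let $j_1<j_2<\cdots$ be the positive zeros of the Bessel function $J_\nu$. By [8] and [5, Proposition 2.4], the functions

$$
\phi_n(x)=\frac{\sqrt{2\kappa}}{|J_\nu'(j_n)|}\,x^{(1-\alpha)/2}J_\nu(j_nx^\kappa)\tag{2.2}
$$

form an orthonormal basis of $L^2(0,1)$. They are the eigenfunctions of $-(x^\alpha u_x)_x$ with the boundary conditions of (1.1). The eigenvalues are $\mu_n^2$, where $\mu_n=\kappa j_n$. In this basis,

$$
\|u\|^2_{H^{\pm1}_\alpha}=\sum_n\mu_n^{\pm2}u_n^2 .
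$$

### 2.2. Well-posedness

We solve (1.1) mode by mode: $u_n''+\mu_n^2u_n=F_n$, where $F_n(t)=\langle F(t),\phi_n\rangle$. The numbers $z_n(t)=e^{-i\mu_nt}(u_n'+i\mu_nu_n)$ satisfy

$$
z_n(t)=z_n(0)+\int_0^te^{-i\mu_ns}F_n(s)\,ds,\qquad \|z(t)\|_{\ell^2}^2=\|u(t)\|_{H^1_\alpha}^2+\|u_t(t)\|_{L^2}^2 .\tag{2.3}
$$

For $F\in L^2(Q)$ this gives the usual weak solution, which belongs to

$$
\mathcal E:=C([0,T];H^1_\alpha)\cap C^1([0,T];L^2(0,1)).
$$

Section 6 shows that pointwise controls also give solutions in $\mathcal E$. The solutions of the adjoint system are

$$
v(t,x)=\operatorname{Re}\sum_nc_ne^{i\mu_nt}\phi_n(x),\qquad \sum_n|c_n|^2=\|v^0\|_{L^2}^2+\|v^1\|^2_{H^{-1}_\alpha},\tag{2.4}
$$

with $c_n=v_n^0-iv_n^1/\mu_n$.

### 2.3. Further results

The frequencies $\pm\mu_n$ are distinct, and $\mu_{n+1}-\mu_n\to\kappa\pi=2\pi/T_\alpha$. Haraux's form of Ingham's theorem ([9]; see also [11, Chapter 4]) therefore gives the following.

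**Lemma 2.1.** *If $T>T_\alpha$, then for all complex sequences $c\in\ell^2$,*

$$
\int_0^T\Big|\operatorname{Re}\sum_nc_ne^{i\mu_nt}\Big|^2dt\asymp\sum_n|c_n|^2 .
$$

We also need the modulus and phase of $J_\nu$; see [14, §10.18]. Let $M(s)=(J_\nu(\pi s)^2+Y_\nu(\pi s)^2)^{1/2}$, which is positive for $s>0$. Then

$$
J_\nu(\pi s)=M(s)\sin(\pi\Theta(s)),\qquad \Theta(0^+)=0,\qquad\Theta'(s)=\frac{2}{\pi^2sM(s)^2}.\tag{2.5}
$$

As $s\to\infty$, we have $\Theta'(s)\to1$ and

$$
\Theta(s)=s-\beta+\frac Bs+O(s^{-3}),\qquad B=\frac{4\nu^2-1}{8\pi^2}.\tag{2.6}
$$

If $\nu=\frac12$, then $\Theta(s)=s$. By Nicholson's formula [17, §13.74], $\Theta$ is strictly concave if $\nu<\frac12$ and strictly convex if $\nu>\frac12$.

Put $s_n=j_n/\pi$, so that $\Theta(s_n)=n$ and $s_n=n+O(1)$. For $r\in(0,1]$ define

$$
f_n(r)=\Theta(s_nr),\qquad G(r)=B\Big(\frac1r-r\Big).
$$

Since $|J_\nu'(j_n)|=M(s_n)\Theta'(s_n)\asymp n^{-1/2}$, formulas (2.2) and (2.5) give

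$$
\phi_n(x)=\frac{\sqrt{2\kappa}\;x^{-\alpha/4}}{\sqrt{\Theta'(s_n)\Theta'(s_nr)}}\,\sin(\pi f_n(r)),\qquad r=x^\kappa.\tag{2.7}
$$

Let $Z_\nu=\{j_m/j_n:\ m<n\}$. For $x\in(0,1)$, the following are equivalent: $x^\kappa\in Z_\nu$; some $\phi_n$ vanishes at $x$; some $f_n(x^\kappa)$ is an integer.

**Lemma 2.2.** *Fix $a\in(0,1)$. Uniformly for $n\ge1$, $x\in[a,1]$ and $r=x^\kappa$,*

$$
|\phi_n(x)|\asymp\mathsf d(f_n(r)),\qquad f_n'(r)\asymp n,\qquad|\phi_n'(x)|\le Cn,
$$

*and*

$$
f_n(r)=nr-\beta(1-r)+e_n(r),\qquad e_n(r)=\frac{G(r)}n+O(n^{-2}).\tag{2.8}
$$

*If $\beta=0$, then $e_n=0$.*

*Proof.* On $[s_1a^\kappa,\infty)$ we have $\Theta'\asymp1$, which gives the first two estimates. The third follows from (2.2), because $|J_\nu(z)|+|J_\nu'(z)|\le Cz^{-1/2}$ for $z\ge j_1a^\kappa$. For (2.8), insert (2.6) into the identity $f_n(r)-nr=\Theta(rs_n)-r\Theta(s_n)$. This difference vanishes when $\nu=\frac12$. ∎

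## 3. Homogeneous adjoint system

For a measurable set $\omega\subset(0,1)$ of positive measure, put

$$
\mathfrak m(\omega)=\inf_{n\ge1}\int_\omega\phi_n^2\,dx .
$$

**Proposition 3.1.** *If $T>T_\alpha$, then $\mathcal C_T(\omega)\asymp1/\mathfrak m(\omega)$, with constants depending only on $\alpha$ and $T$.*

*Proof.* For a finite sum (2.4), apply Lemma 2.1 at each $x$ and integrate over $\omega$. This gives

$$
\int_0^T\!\!\int_\omega|v|^2\,dx\,dt\asymp\sum_n|c_n|^2\int_\omega\phi_n^2\,dx .
$$

By density the same holds for all $c\in\ell^2$, and the claim follows. ∎

**Lemma 3.2.** *Fix $a\in(0,1)$. Uniformly over intervals $I\subset[a,1]$, points $x\in\overline I$ and $n\ge1$,*

$$
\int_I\phi_n^2\asymp|I|\Big(\mathsf d(f_n(x^\kappa))^2+\min\{1,n|I|\}^2\Big).
$$

*Proof.* By Lemma 2.2, the mean of $\phi_n^2$ over $I$ is comparable to the mean of $\mathsf d^2$ over an interval $J$ with $|J|\asymp n|I|$ and $y_0:=f_n(x^\kappa)\in\overline J$.

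Let $L=\min\{1,|J|\}$. By (2.1), $\mathsf d>L/8$ on at least half of $J$, so the mean of $\mathsf d^2$ is at least $L^2/128$. Moreover, $|\mathsf d(y)-\mathsf d(y_0)|\le L$ on $J$. These two facts show that the mean is comparable to $\mathsf d(y_0)^2+L^2$. ∎

The next result extends (1.3) to arbitrary sets and to all $T>T_\alpha$.

**Proposition 3.3.** *Let $T>T_\alpha$. For every measurable $\omega\subset(0,1)$ of positive measure,*

$$
c|\omega|^{-1}\le\mathcal C_T(\omega)\le C|\omega|^{-3},
$$

*where $c,C$ depend only on $\alpha$ and $T$. Moreover, $\mathcal C_T((1-\varepsilon,1))\asymp\varepsilon^{-3}$.*

*Proof.* Both lower bounds follow from Proposition 3.1 and the estimate $|\phi_1(x)|\le C(1-x)$. For the upper bound we prove

$$
|\{x\in(0,1):\ |\phi_n(x)|\le\theta\}|\le C_0\theta,\qquad n\ge1,\ \theta>0.\tag{3.1}
$$

Where $s_nx^\kappa\le s_1/2$, we use $J_\nu(z)\ge cz^\nu$ on $(0,j_1/2]$. Then (2.2) gives $\phi_n(x)\ge cx^{\max\{1-\alpha,0\}}\ge cx$. This region contributes at most $C\theta$.

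Where $s_nx^\kappa\ge s_1/2$, formula (2.7) gives $|\phi_n(x)|\ge c\,\mathsf d(f_n(x^\kappa))$. There the map $x\mapsto f_n(x^\kappa)$ has derivative at least $cn$ and takes values in $[0,n]$. By (2.1), this region also contributes at most $C\theta$.

Taking $\theta=|\omega|/(2C_0)$ in (3.1), we obtain $\mathfrak m(\omega)\ge|\omega|^3/(8C_0^2)$. ∎

## 4. Statements of the main results

Fix $K=[a,b]$ with $0<a<b\le1$, and define

$$
\mathcal C_T(N,\varepsilon)=\inf\big\{\mathcal C_T(\omega):\ \omega\subset K\text{ is a union of at most $N$ intervals},\ 0<|\omega|\le\varepsilon\big\}.
$$

**Theorem 4.1.** *Let $\alpha\in[0,2)$ and $T>T_\alpha$. There are $c,C,\varepsilon_0>0$, depending only on $\alpha$, $T$ and $K$, such that for all $N\ge1$ and $\varepsilon\in(0,\varepsilon_0)$,*

$$
c\,\varepsilon^{-\gamma}\le\mathcal C_T(N,\varepsilon)\le C\varepsilon^{-\gamma},\qquad
\gamma=\begin{cases}
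1+\dfrac2{N+1}, & \alpha\in\{0,\frac43\},\\[2mm]
1+\dfrac2{N+2}, & \alpha=2-\frac{2}{4k+3},\ k=1,2,\dots,\\[2mm]
1, & \text{otherwise.}
\end{cases}
$$

In particular, for resonant $\alpha$, one has $\mathcal C_T(N(\varepsilon),\varepsilon)=O(\varepsilon^{-1})$ if and only if $\liminf_{\varepsilon\to0}N(\varepsilon)/\log(1/\varepsilon)>0$.

The next theorem shows that, for $N=1$, the threshold $T_\alpha$ cannot be lowered.

**Theorem 4.2.** *Let $\alpha\in[0,2)$, $N\ge1$ and $0<T<T_\alpha/N$. For every $\eta>0$ there is $c>0$ such that $\mathcal C_T(N,\varepsilon)\ge c\,\varepsilon^{-3+\eta}$ for all small $\varepsilon$.*

In Theorem 4.1 the intervals may move with $\varepsilon$. We now fix the centre $x_0\in(0,1)$ and write

$$
I_\varepsilon=\Big(x_0-\frac\varepsilon2,\ x_0+\frac\varepsilon2\Big),\qquad \mathcal S_\alpha=\Big\{x\in(0,1):\ \inf_n|\phi_n(x)|>0\Big\}.
$$

**Theorem 4.3.** *Let $\alpha\in[0,2)$ and $T>T_\alpha$.*

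*(a) If $x_0\in\mathcal S_\alpha$, then $\mathcal C_T(I_\varepsilon)\asymp\varepsilon^{-1}$ as $\varepsilon\to0$. Otherwise, $\limsup_{\varepsilon\to0}\varepsilon^2\,\mathcal C_T(I_\varepsilon)>0$. For almost every $x_0$, $\mathcal C_T(I_\varepsilon)=\varepsilon^{-2+o(1)}$.*

*(b) A point $x_0$ belongs to $\mathcal S_\alpha$ if and only if $x_0^\kappa$ is an irreducible fraction $p/q$ with $(q-p)\beta\notin\mathbb Z$ and $p/q\notin Z_\nu$.*

*(c) If $\alpha$ is resonant, $\mathcal S_\alpha$ is empty. Otherwise it is countable and dense in $(0,1)$. If $\alpha\in(0,\frac{12}7)\setminus\{\frac43\}$, it contains $(1-1/q)^{1/\kappa}$ for every integer $q\ge2$.*

**Theorem 4.4.** *Let $\alpha\in[0,2)$, $T>T_\alpha$ and $x_0\in(0,1)$. System (1.1) is null controllable by pointwise controls at $x_0$ if and only if $x_0\in\mathcal S_\alpha$.*

*In that case, fix $(u^0,u^1)\in H^1_\alpha\times L^2(0,1)$. Let $g_\varepsilon$ and $h$ be the null controls of minimal norm acting on $I_\varepsilon$ and at $x_0$, and let $u_\varepsilon$ and $u$ be the corresponding states. Then, as $\varepsilon\to0$,*

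$$
\varepsilon\,g_\varepsilon(t,x_0+\varepsilon y)\to h(t)\ \text{ strongly in }L^2\big((0,T)\times(-\tfrac12,\tfrac12)\big),\qquad u_\varepsilon\to u\ \text{ strongly in }\mathcal E .
$$

For example, $u_{tt}-(xu_x)_x=h(t)\delta_{1/4}$ is exactly controllable in the energy space in any time $T>4$. No interior point has this property for the classical string with fixed ends.

## 5. Proof of Theorems 4.2 and 4.3

*Proof of Theorem 4.2.* Choose $\theta>0$ with $N(1+\theta)(T+2\theta)<T_\alpha$. Let $\psi$ be a Schwartz function whose Fourier transform is supported in $(-\pi,\pi)$ and equals $1$ for $|\xi|\le\pi/(1+\theta)$. For those $\xi$, Poisson's formula gives $e^{i\xi t}=\sum_{l\in\mathbb Z}e^{i\xi l}\psi(t-l)$.

Let $P$ be a large integer and $\Delta=\pi/((1+\theta)\mu_P)$. Every solution (2.4) with $c_n=0$ for $n>P$ satisfies

$$
v(t,x)=\sum_{l\in\mathbb Z}v(l\Delta,x)\,\psi(t/\Delta-l).\tag{5.1}
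$$

These solutions form a real vector space of dimension $2P$.

Let $\omega$ be admissible for $\mathcal C_T(N,\varepsilon)$, and pick a point $x_i$ in each of its intervals. Impose $v(l\Delta,x_i)=0$ for all $i$ and all $l\Delta\in[-\theta,T+\theta]$. Since $\mu_P\sim2\pi P/T_\alpha$, the number of conditions is at most

$$
N\Big(\frac{T+2\theta}\Delta+1\Big)=2P\,\frac{N(1+\theta)(T+2\theta)}{T_\alpha}\,(1+o(1)).
$$

This is less than $2P$ for large $P$, independently of $\omega$. Hence some $v$ with $\sum|c_n|^2=1$ satisfies all the conditions.

By Lemma 2.2, $|v|\le CP^{1/2}$ and $|v_x|\le CP^{3/2}$ on $\mathbb R\times K$. For $t\in(0,T)$ and $x=x_i$, only the terms with $|t/\Delta-l|\ge\theta/\Delta\ge cP$ remain in (5.1). Thus $|v(t,x_i)|\le C_AP^{-A}$ for every $A>0$, and

$$
\int_0^T\!\!\int_\omega|v|^2\,dx\,dt\le C_A'\,\varepsilon\,\big(P^{-2A}+P^3\varepsilon^2\big).
$$

With $P=\lceil\varepsilon^{-\eta/3}\rceil$ and $A=3/\eta$, the right-hand side is at most $C\varepsilon^{3-\eta}$. ∎

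*Proof of Theorem 4.3.* Let $r=x_0^\kappa$. Constants may now depend on $x_0$. By Proposition 3.1 it suffices to estimate $\mathfrak m(I_\varepsilon)$, and Lemma 3.2 gives

$$
\mathfrak m(I_\varepsilon)\asymp\varepsilon\inf_n\Big(\mathsf d(f_n(r))^2+\min\{1,n\varepsilon\}^2\Big).\tag{5.2}
$$

By Lemma 2.2, $x_0\in\mathcal S_\alpha$ if and only if $\inf_n\mathsf d(f_n(r))>0$. In that case $\mathfrak m(I_\varepsilon)\asymp\varepsilon$. We distinguish three cases, writing fractions in lowest terms.

*Case 1: $r=p/q$ and $\tau:=(q-p)\beta\notin\mathbb Z$.* By (2.8), $f_n(r)=(np-\tau)/q+O(1/n)$. Hence $\liminf_n\mathsf d(f_n(r))\ge\mathsf d(\tau)/q>0$, and $x_0\in\mathcal S_\alpha$ if and only if $r\notin Z_\nu$. If $r\in Z_\nu$, then (5.2) gives $\mathfrak m(I_\varepsilon)\le C\varepsilon^3$.

*Case 2: $r=p/q$ and $\tau\in\mathbb Z$.* There are infinitely many $n$ such that $q$ divides $np-\tau$. For them, $\mathsf d(f_n(r))\le C/n$. Thus $x_0\notin\mathcal S_\alpha$, and $\mathfrak m(I_\varepsilon)\le C\varepsilon^2$ for $\varepsilon=n^{-2}$.

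*Case 3: $r$ is irrational.* Let $p/q$ be a convergent of $r$, so that $|r-p/q|\le q^{-2}$. As $n$ runs through $[q,2q)$, the number $np/q$ runs through all multiples of $1/q$ modulo $1$. One of them is within $1/q$ of $\beta(1-r)$ modulo $1$. For this $n$, (2.8) gives $\mathsf d(f_n(r))\le C/q$. Therefore $x_0\notin\mathcal S_\alpha$ and

$$
\mathfrak m(I_\varepsilon)\le C\varepsilon\,(q^{-2}+q^2\varepsilon^2).\tag{5.3}
$$

For $\varepsilon=q^{-2}$ this is at most $2C\varepsilon^2$.

We have proved (b) and the first two assertions of (a). For the third, fix $\eta>0$. For almost every $r$, consecutive convergent denominators $q<q'$ eventually satisfy $q'\le q^{1+\eta}$. Choosing $q\le\varepsilon^{-1/2}<q'$ in (5.3), we get

$$
\mathfrak m(I_\varepsilon)\le C\varepsilon^{1+1/(1+\eta)}.
$$

On the other hand, $Z_\nu$ is countable. So (3.1) and the Borel–Cantelli lemma show that, for almost every $x_0$, $|\phi_n(x_0)|\ge cn^{-1-\eta}$ for all $n$. In (5.2), use the first term for $n\le\varepsilon^{-1/2}$ and the second for larger $n$. This gives $\mathfrak m(I_\varepsilon)\ge c\varepsilon^{2+\eta}$. Letting $\eta\to0$ along a sequence completes (a).

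Finally, (c) follows from (b) and Lemmas A.2 and A.3. ∎

## 6. Passage to the limit

*Proof of Theorem 4.4.* Let $U=L^2((0,T)\times(-\frac12,\frac12))$, and regard the complex space $\ell^2$ as a real Hilbert space. For small $\varepsilon\ge0$ define $L_\varepsilon:U\to\ell^2$ by

$$
(L_\varepsilon w)_n=\int_{-1/2}^{1/2}\widehat w_n(y)\,\phi_n(x_0+\varepsilon y)\,dy,\qquad\widehat w_n(y)=\int_0^Te^{-i\mu_nt}w(t,y)\,dt .
$$

By Lemma 2.1 and duality, $\sum_n\int|\widehat w_n|^2dy\le C\|w\|_U^2$. The $\phi_n$ are uniformly bounded near $x_0$, so the operators $L_\varepsilon$ are uniformly bounded. Their adjoints are

$$
(L_\varepsilon^*c)(t,y)=\operatorname{Re}\sum_nc_ne^{i\mu_nt}\phi_n(x_0+\varepsilon y),
$$

and Lemma 2.1 gives

$$
\|L_\varepsilon^*c\|_U^2\asymp\sum_n|c_n|^2\int_{-1/2}^{1/2}\phi_n(x_0+\varepsilon y)^2\,dy.\tag{6.1}
$$

For $\varepsilon>0$, identify $w$ with the control $g$ on $I_\varepsilon$ such that $w(t,y)=\varepsilon g(t,x_0+\varepsilon y)$. Then $\|w\|_U^2=\varepsilon\|g\|_{L^2}^2$. For $\varepsilon=0$, associate with $w$ the pointwise control $h(t)=\int w(t,y)\,dy$. In both cases (2.3) reads

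$$
z(t)=z(0)+L_\varepsilon(\chi_{(0,t)}w).\tag{6.2}
$$

In particular $z\in C([0,T];\ell^2)$, so the state belongs to $\mathcal E$.

Pointwise null controllability means that $L_0$ is onto, or equivalently that $L_0^*$ is bounded below. By (6.1), this holds exactly when $x_0\in\mathcal S_\alpha$.

Assume now that $x_0\in\mathcal S_\alpha$, and put $\rho_{n,\varepsilon}(y)=\phi_n(x_0+\varepsilon y)-\phi_n(x_0)$. We have

$$
\|(L_\varepsilon-L_0)w\|_{\ell^2}^2\le\sum_n\int|\widehat w_n|^2\rho_{n,\varepsilon}^2\,dy,\qquad\|(L_\varepsilon^*-L_0^*)c\|_U^2\le C\sum_n|c_n|^2\int\rho_{n,\varepsilon}^2\,dy .
$$

Both sums tend to zero by dominated convergence. Hence $\Lambda_\varepsilon:=L_\varepsilon L_\varepsilon^*$ converges strongly to $\Lambda_0$. By (6.1) and Lemma 3.2, these operators are uniformly coercive. The identity

$$
\Lambda_\varepsilon^{-1}-\Lambda_0^{-1}=\Lambda_\varepsilon^{-1}(\Lambda_0-\Lambda_\varepsilon)\Lambda_0^{-1}
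$$

shows that their inverses converge strongly too.

The null controls of minimal norm are $w_\varepsilon=-L_\varepsilon^*\Lambda_\varepsilon^{-1}z(0)$, so $w_\varepsilon\to w_0$ in $U$. Since $w_0$ does not depend on $y$, it equals $h$. By (6.2), the corresponding states differ by

$$
L_\varepsilon\big(\chi_{(0,t)}(w_\varepsilon-w_0)\big)+(L_\varepsilon-L_0)(\chi_{(0,t)}w_0).
$$

The first term tends to zero uniformly in $t$. So does the second, because $\{\chi_{(0,t)}w_0:\ 0\le t\le T\}$ is compact in $U$. Thus $u_\varepsilon\to u$ in $\mathcal E$. ∎

**Remark 6.1.** Convergence in $\mathcal E$ is impossible for the boundary layer of [3], however the controls are chosen. Suppose that controls supported in $(1-\varepsilon,1)$ bring a fixed nonzero datum to rest, and choose $n$ with $(u_n^0,u_n^1)\ne0$.

Let $\zeta_\varepsilon$ equal $0$ on $(0,1-2\varepsilon)$ and $1$ on $(1-\varepsilon,1)$, and interpolate linearly in between. Then $\psi_\varepsilon=\zeta_\varepsilon\phi_n$ satisfies $\|\psi_\varepsilon\|_{H^1_\alpha}\le C_n\varepsilon^{1/2}$. Since $\phi_n-\psi_\varepsilon$ vanishes on the control domain, the function $y(t)=(u_\varepsilon(t),\phi_n-\psi_\varepsilon)_{L^2}$ solves

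$$
y''+\mu_n^2y=(u_\varepsilon,\psi_\varepsilon)_{H^1_\alpha}-\mu_n^2(u_\varepsilon,\psi_\varepsilon)_{L^2},\qquad y(T)=y'(T)=0 .
$$

As $(y(0),y'(0))\to(u_n^0,u_n^1)$, it follows that $\int_0^T\|u_\varepsilon\|_{H^1_\alpha}dt\ge c\,\varepsilon^{-1/2}$ for small $\varepsilon$, with $c>0$ depending on the datum.

## 7. Proof of Theorem 4.1

If $\alpha$ is not resonant, the lower bound is in Proposition 3.3. The upper bound follows from Theorem 4.3, applied at a point of $\mathcal S_\alpha\cap(a,b)$.

From now on, $\beta=k$ is a nonnegative integer. Set

$$
\ell=\begin{cases}1,&k=0,\\2,&k\ge1,\end{cases}\qquad\delta=\varepsilon^{1/(N+\ell)} .
$$

By Proposition 3.1, we must show that the supremum of $\mathfrak m(\omega)$ over admissible sets is comparable to $\varepsilon\delta^2$. All constants in this section are independent of $N$. Formula (2.8) becomes

$$
f_n(r)\equiv(n+k)r+e_n(r).\tag{7.1}
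$$

### 7.1. The lower bound on the cost

Write an admissible $\omega$ as a disjoint union of at most $N$ intervals. Choose $x_1,\dots,x_N\in\omega$ so that each interval contains one of these points, and let $r_i=x_i^\kappa$. Put

$$
P=\lfloor1/\delta\rfloor\ge\frac1{2\delta},\qquad H=k+P^{\ell-1}.
$$

Divide the torus $(\mathbb R/\mathbb Z)^N$ into $P^N$ cubes of side $1/P$. At least $H+1$ of the points $l\,(r_1,\dots,r_N)$, $0\le l\le HP^N$, fall in the same cube. The difference $m$ between the largest and the smallest of their indices satisfies

$$
H\le m\le HP^N,\qquad\mathsf d(mr_i)\le2\delta\quad(1\le i\le N).
$$

Take $n=m-k$, so that $P^{\ell-1}\le n\le(k+1)P^{N+\ell-1}$. If $k=0$, then $e_n=0$. If $k\ge1$, then $|e_n(r_i)|\le C/P\le2C\delta$. In both cases (7.1) gives $\mathsf d(f_n(r_i))\le C\delta$ for all $i$. Moreover, $n\varepsilon\le(k+1)\delta$. Summing Lemma 3.2 over the intervals, we obtain

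$$
\mathfrak m(\omega)\le\int_\omega\phi_n^2\,dx\le C\varepsilon\delta^2 .
$$

### 7.2. The construction

All the intervals will lie at distance about $\delta^\ell$ to the right of one point $x$ with $x^\kappa$ rational. Their relative positions come from the next lemma. Its proof uses the standard tensorization of small-ball estimates; see [16].

**Lemma 7.1.** *Let $\sigma=10^{-6}$. For every $N\ge1$ and $\delta\in(0,1]$ there are $\xi_1,\dots,\xi_N\in[1,2]$, at mutual distances at least $1/(4N^2)$, such that*

$$
\Phi(t):=\Big(\frac1N\sum_{i=1}^N\mathsf d(t\xi_i)^2\Big)^{1/2}\ge\sigma\delta\qquad\text{for }\ \frac18\le t\le\frac{N\delta^{1-N}}8 .
$$

*Proof.* If $N=1$, the range reduces to $t=\frac18$, and $\xi_1=1$ works.

Let $N\ge2$, and choose the $\xi_i$ independently and uniformly in $[1,2]$. For $t\ge\frac18$ and $\theta>0$, (2.1) gives $\mathbb P(\mathsf d(t\xi_i)\le\theta)\le18\theta$. Hence

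$$
\mathbb E\,e^{-\mathsf d(t\xi_i)^2/\theta^2}=\int_0^\infty2ye^{-y^2}\,\mathbb P\big(\mathsf d(t\xi_i)\le\theta y\big)\,dy\le9\sqrt\pi\,\theta\le16\theta .
$$

By independence and Markov's inequality,

$$
\mathbb P(\Phi(t)\le\theta)\le e^N(16\theta)^N\le(44\theta)^N .
$$

At most $N\sigma^{-1}\delta^{-N}$ of the grid points $\frac18+l\sigma\delta$, $l=0,1,\dots$, lie in the prescribed range. The probability that $\Phi\le3\sigma\delta$ at one of them is at most

$$
N\sigma^{-1}(132\sigma)^N\le\sigma^{-1}(264\sigma)^N\le264^2\sigma<\tfrac12 .
$$

Since $\Phi$ is $2$-Lipschitz, outside this event $\Phi\ge\sigma\delta$ on the whole range. Finally, the probability that two of the $\xi_i$ are closer than $1/(4N^2)$ is at most $\binom N2/(2N^2)\le\frac14$. Both requirements therefore hold with positive probability. ∎

*Step 1: choice of the constants.* Fix a rational $\rho=p/q$ and $\lambda_0>0$ such that $R:=[\rho,\rho+2\lambda_0]\subset(a^\kappa,b^\kappa)$.

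If $k\ge1$, then $G>0$ on $R$. By (2.8), there are $n_0$ and $c_1,C_1>0$ such that

$$
\frac{c_1}n\le e_n(r)\le\min\Big\{\frac{C_1}{n+k},\frac1{4q}\Big\},\qquad n\ge n_0,\ r\in R.\tag{7.2}
$$

If $k=0$, set $n_0=1$ and $c_1=C_1=0$, so that (7.2) still holds.

Next choose $\lambda\in(0,\lambda_0]$ and $c_2>0$ so small that

$$
8q(k+1)\lambda\le1,\qquad16q^2C_1\lambda\le\sigma,\tag{7.3}
$$

$$
\mathsf d(f_n(r))\ge c_2\qquad\text{for }n<n_0,\ r\in[\rho,\rho+2\lambda].\tag{7.4}
$$

Condition (7.4) is empty if $k=0$. If $k\ge1$, it can be met by continuity, because $\rho\notin Z_\nu$ by Lemma A.1. None of these choices depends on $N$ or $\varepsilon$.

*Step 2: the control domain.* Assume first that $N\le\log(1/\varepsilon)$. With the $\xi_i$ of Lemma 7.1, set

$$
r_i=\rho+\lambda\delta^\ell\xi_i,\qquad x_i=r_i^{1/\kappa},\qquad\omega=\bigcup_{i=1}^N\Big(x_i,\ x_i+\frac\varepsilon N\Big).
$$

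The points $x_i$ are at mutual distances at least $c\delta^\ell/N^2$, and

$$
\frac{\varepsilon/N}{\delta^\ell/N^2}=N\delta^N\le\varepsilon^{1/3}\log(1/\varepsilon).
$$

So the intervals are disjoint and contained in $K$ for $\varepsilon<\varepsilon_0$, with $\varepsilon_0$ independent of $N$. By Lemma 3.2,

$$
\int_\omega\phi_n^2\,dx\ge c\,\varepsilon\Big(D_n^2+\min\{1,n\varepsilon/N\}^2\Big),\qquad D_n^2:=\frac1N\sum_{i=1}^N\mathsf d(f_n(r_i))^2 .\tag{7.5}
$$

*Step 3: estimate of each mode.* If $n>N\delta/\varepsilon$, the second term in the parentheses in (7.5) is at least $\delta^2$. If $n<n_0$, then $D_n\ge c_2$ by (7.4).

It remains to consider $n_0\le n\le N\delta/\varepsilon$. Put $t=q(n+k)\lambda\delta^\ell$. By (7.1) and the inequality $\mathsf d(qy)\le q\,\mathsf d(y)$,

$$
q\,\mathsf d(f_n(r_i))\ge\mathsf d\big(t\xi_i+qe_n(r_i)\big).\tag{7.6}
$$

Suppose that $t<\frac18$. By (7.2), $0<t\xi_i+qe_n(r_i)\le\frac12$. Then (7.6) gives

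$$
\mathsf d(f_n(r_i))\ge n\lambda\delta^\ell+\frac{c_1}n\ge\begin{cases}\lambda\delta,&k=0,\\2\sqrt{c_1\lambda}\;\delta,&k\ge1.\end{cases}
$$

Suppose instead that $t\ge\frac18$. By (7.2) and (7.3),

$$
t\le q(k+1)\lambda\,\frac{N\delta^{1+\ell}}\varepsilon\le\frac{N\delta^{1-N}}8,\qquad0\le qe_n(r_i)\le\frac{q^2C_1\lambda\delta^\ell}t\le\frac{\sigma\delta}2 .
$$

Now (7.6), the triangle inequality in $\mathbb R^N$ and Lemma 7.1 give

$$
qD_n\ge\Phi(t)-\frac{\sigma\delta}2\ge\frac{\sigma\delta}2 .
$$

In every case, the right-hand side of (7.5) is at least $c\varepsilon\delta^2$. Hence $\mathfrak m(\omega)\ge c\varepsilon\delta^2$.

*Step 4: large $N$.* If $N>\log(1/\varepsilon)$, use only $N'=\lfloor\log(1/\varepsilon)\rfloor$ intervals. Since $\varepsilon^{-2/(N'+\ell)}\le e^2$, we get

$$
\mathcal C_T(N,\varepsilon)\le\mathcal C_T(N',\varepsilon)\le Ce^2\varepsilon^{-1}\le Ce^2\varepsilon^{-\gamma}.
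$$

This completes the proof of Theorem 4.1. ∎

## Appendix A. Rational quotients of Bessel zeros

The first lemma uses the elementary form of Bessel functions of half-integer order. The same starting point is used in [4, Section 8] to derive the algebraic independence of their zeros from Schanuel's conjecture. The weaker statement needed here is unconditional.

**Lemma A.1.** *If $\nu=2k+\frac12$ with an integer $k\ge1$, then $Z_\nu$ contains no rational number.*

*Proof.* By [17, §3.4],

$$
J_\nu(z)=\frac{(-1)^k}{i\sqrt{2\pi z}}\big(e^{iz}W(z)-e^{-iz}W(-z)\big),\qquad W(z)=\sum_{m=0}^{2k}\frac{(2k+m)!}{m!\,(2k-m)!}\Big(\frac i{2z}\Big)^m .
$$

For $z>0$ we have $|W(z)|^2=\frac{\pi z}2\big(J_\nu(z)^2+Y_\nu(z)^2\big)>0$. So every positive zero of $J_\nu$ satisfies $e^{2iz}=V(z)$, where $V(z)=W(-z)/W(z)$. This rational function has coefficients in $\mathbb Q(i)$, and at infinity

$$
V(z)=1-\frac{2k(2k+1)\,i}z+O(z^{-2}).
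$$

Suppose that $pw$ and $qw$ are zeros of $J_\nu$, with $w>0$ and integers $0<p<q$. Then $V(pw)^q=e^{2ipqw}=V(qw)^p$. The rational function

$$
V(pz)^q-V(qz)^p=-\frac{2k(2k+1)\,i}z\Big(\frac qp-\frac pq\Big)+O(z^{-2})
$$

is not identically zero, so $w$ is algebraic. Then $2ipw\neq0$ and $e^{2ipw}=V(pw)$ are both algebraic. This contradicts the Hermite–Lindemann theorem. ∎

**Lemma A.2.** *If $\beta\notin\mathbb Z$, the irreducible fractions $p/q\notin Z_\nu$ with $(q-p)\beta\notin\mathbb Z$ are dense in $(0,1)$.*

*Proof.* Let $R\subset(0,1)$ be an open interval. For a large prime $\bar q$, it contains two consecutive fractions with denominator $\bar q$. Since $\beta\notin\mathbb Z$, one of them, say $\rho=\bar p/\bar q$, satisfies $\bar\tau:=(\bar q-\bar p)\beta\notin\mathbb Z$.

Choose integers $p_0,q_0$ with $\bar qp_0-\bar pq_0=1$. For large $l$, put

$$
p_l=p_0+l\bar p,\qquad q_l=q_0+l\bar q,\qquad r_l=\frac{p_l}{q_l}=\rho+\frac1{\bar qq_l}.
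$$

The fractions $r_l$ are irreducible, distinct and tend to $\rho$. Define

$$
\tau_l=(q_l-p_l)\beta=(q_0-p_0)\beta+l\bar\tau,\qquad E=\{0\}\cup\{G(\rho)/y:\ y\in\bar\tau+\mathbb Z\}\subset\mathbb R/\mathbb Z .
$$

We claim that a subsequence of $(\tau_l)$ converges modulo $1$ to some $\tau\notin E$.

- If $\beta$ is irrational, so is $\bar\tau$. Then $(\tau_l)$ is dense modulo $1$, while $E$ is countable.
- If $\beta$ is rational, then $\nu$ is rational and $\nu\ne\frac12$. So $G(\rho)$ is a nonzero rational multiple of $\pi^{-2}$, and $0$ is the only rational point of $E$. Modulo $1$, the sequence $(\tau_l)$ is rational, periodic and not constant. It therefore takes some nonzero rational value infinitely often.

Restrict $l$ to such a subsequence. Since $\tau\not\equiv0$, we have $\tau_l\notin\mathbb Z$ for large $l$. It remains to show that $r_l\notin Z_\nu$ for large $l$.

Suppose instead that $f_{n_l}(r_l)\in\mathbb Z$ for infinitely many $l$. Each $f_n$ takes integer values at only finitely many points of $(0,1)$, so $n_l\to\infty$. Multiplying (2.8) by $q_l$ and by $\bar q$, respectively, gives

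$$
\tau_l\equiv\frac{q_l}{n_l}\Big(G(r_l)+O(1/n_l)\Big),\qquad\frac{n_l}{q_l}\equiv\bar\tau-\frac\beta{q_l}+O(1/n_l).
$$

Pass to a further subsequence along which $n_l/q_l\to y\in[0,\infty]$. If $y=\infty$, the first relation gives $\tau\equiv0$. If $y<\infty$, the second gives $y\in\bar\tau+\mathbb Z$. In particular $y\ne0$, and the first relation gives $\tau\equiv G(\rho)/y$. In both cases $\tau\in E$, a contradiction. ∎

**Lemma A.3.** *If $0<|\beta|<1$, that is, if $\alpha\in(0,\frac{12}7)\setminus\{\frac43\}$, then $1-1/q\notin Z_\nu$ for every integer $q\ge2$.*

*Proof.* By Section 2.3, the function $\psi(s)=(s-\Theta(s))/\beta$ is strictly concave, with $\psi(0^+)=0$ and $\psi(\infty)=1$. It is therefore increasing, and

$$
0<\psi(rs)-r\psi(s)<1-r,\qquad s>0,\ r\in(0,1).
$$

Moreover, $nr-f_n(r)=\beta\big(\psi(rs_n)-r\psi(s_n)\big)$. For $r=1-1/q$ this yields $0<|nr-f_n(r)|<1/q$. Since $nr$ is a multiple of $1/q$, the number $f_n(r)$ is not an integer. ∎
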